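\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\HH}{\mathbb H}
\newcommand{\cS}{\mathcal S}
\newcommand{\ve}{\mathbf e}
\newcommand{\vf}{\mathbf f}
\newcommand{\vh}{\mathbf h}
\newcommand{\vu}{\mathbf u}
\newcommand{\vx}{\mathbf x}
\newcommand{\vy}{\mathbf y}
\newcommand{\vz}{\mathbf z}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\re}{Re}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\numberwithin{equation}{section}

\title{An Elementary Convergence Proof for Rank One\\ Alternating Minimization in Phase Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{phase retrieval} problem asks for a vector $\tilde\vx$ given the numbers $b_n=|\vf_n^*\tilde\vx|^2$, $n=1,\dots,N$. Cai, Liu and Wang split the unknown into two variables and proved that alternating gradient descent on the resulting objective converges to a critical point, for every frame and every initial guess. Their proof rests on the Kurdyka--\L ojasiewicz inequality, which is imported from semi-algebraic geometry. In this paper we prove the same theorem using only calculus and basic algebra. The main step is that, for any nonzero real polynomial $p$, the function $1/p$ is a polynomial in the coordinates and the entries of $\nabla p/p$. We obtain this by computing the trace of an identity matrix in two ways.
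\end{abstract}

\section{Introduction}

Let $\HH=\R$ or $\C$, and let $\vf_1,\dots,\vf_N$ be a \emph{frame} of $\HH^d$, so that $F=[\vf_1,\dots,\vf_N]$ has rank $d$. In \emph{phase retrieval} one observes $b_n=|\vf_n^*\tilde\vx|^2$ and wants $\tilde\vx$ up to a scalar of modulus one. Wirtinger flow \cite{CLS} applies gradient descent to the quartic least squares fit of these data. Cai, Liu and Wang \cite{CLW} work instead with two copies of the unknown. For a fixed $\lambda>0$ they minimize
\begin{equation}\label{eq:E}
E(\vx,\vy)=\frac1N\sum_{n=1}^N|\vx^*\vf_n\vf_n^*\vy-b_n|^2+\lambda\|\vx-\vy\|^2
\end{equation}
by taking gradient steps in $\vx$ and $\vy$ in turn.

\medskip
\noindent\textbf{The Convergence Problem.}~~\emph{Given any frame and any initial guess, do suitable step sizes make the whole sequence of iterates converge to a critical point of $E$?}
\medskip

The main theorem of \cite{CLW}, Theorem 3.2 there, says that they do. It is easy to see that the iterates are bounded and that their cluster points are critical. The difficulty is to show that there is only one cluster point. The critical points may be degenerate, as the origin is when all $b_n=0$. Over $\C$ the nonzero ones are never isolated, because $E$ is invariant under a common change of phase. A direct argument by strong convexity is known for exact block minimization near the solution, with the expected objective of the real Gaussian model \cite{BS}. It does not apply to arbitrary frames and initial guesses.

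The proof in \cite{CLW}, and the general convergence theorems for descent methods \cite{AMA,ABS,BST}, resolve this difficulty by citing the \L ojasiewicz gradient inequality or its extension by Kurdyka. For a polynomial $p$, it says that $\|\nabla p\|\ge c|p|^\theta$ near each zero of $p$, with $c>0$ and $\theta<1$. The rest of the argument is short, so nearly all the work in a complete proof goes into this inequality. The proofs of it that we know fall into three groups: (A) semi-algebraic and subanalytic geometry, (B) resolution of singularities, and (C) integral dependence of ideals.

The first group contains the original proof \cite{Loj65} and its later simplifications and extensions \cite{BM,Kur}; see \cite[Section 2.2]{Val} for a recent account. The usual plan is to reduce to an arc and apply the chain rule along it. Even for polynomials this draws on the Tarski--Seidenberg theorem, curve selection and Puiseux expansions.

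In the second group one makes $p$ a monomial times a unit by resolution of singularities and checks the inequality in that case \cite{Fee}.

The third group is the closest to this paper. Lejeune-Jalabert and Teissier \cite{LT} interpret \L ojasiewicz exponents through the integral closure of ideals, and prove the gradient inequality within a theory built on the normalized blow-up. For an isolated complex critical point there is a more elementary proof by branched coverings and Puiseux parametrizations, given by Denkowski \cite{Den} after P\l oski.

In this paper we replace all of this machinery by a short proof of the identity
\[
1/p=Q(\vu,\nabla p/p),
\]
where $\vu$ denotes the variables and $Q$ is a polynomial depending on $p$. If $Q$ has degree at most $m$, taking $m$-th roots gives the gradient inequality with $\theta=1-1/m$. It holds at once on any bounded set, so we also avoid the usual step of making a local inequality uniform over the cluster set \cite{BST}. The identity is an algebraic form of the classical inequality. Our contribution is its elementary proof in Section~\ref{sec:alg}, which we have not found in the literature. Section~\ref{sec:conv} deduces the convergence theorem, with the full range of step sizes obtained in \cite{CLW}. Neither section uses any result from the papers cited.

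Several ideas are borrowed. Taking traces on a module that is free over a ring $L[t]/(t^2)$, with $L$ a field, comes from Gabber's proof of the integrability of characteristic varieties \cite{Gab} and Knop's simplified version of it. The induction that moves generators into the ground field is modeled on Zariski's proof of the Nullstellensatz \cite{Zar}. The two descent estimates in Section~\ref{sec:conv} are those of \cite{CLW}. The final telescoping sum is due to \L ojasiewicz \cite{Loj83}; see \cite{AMA} for its discrete form.

\section{Logarithmic Derivatives of a Polynomial}\label{sec:alg}

Let $p$ be a nonzero real polynomial in the variables $\vu=(u_1,\dots,u_s)$. We work inside the field $\R(\vu)$ of rational functions and consider the finite set
\[
W=\{u_1,\dots,u_s,\ \partial_1p/p,\dots,\partial_sp/p\}.
\]
For a field $L$ with $\R\subseteq L\subseteq\R(\vu)$, let $L[W]$ be the ring of all polynomial expressions in the elements of $W$ with coefficients in $L$. It contains every real polynomial in $\vu$. Our goal is to show that $1/p\in\R[W]$. We begin under a finiteness assumption.

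\begin{lem}\label{lem:trace}
Let $B=L[W]$. If $B/pB$ has finite dimension over $L$, then $1/p\in B$.
\end{lem}

\begin{proof}
Suppose that $1/p\notin B$. Then $1\notin pB$, so $r=\dim_L B/pB\ge1$. Choose $e_1,\dots,e_r\in B$ representing a basis of $B/pB$. Each $w\in B$ can be written uniquely as $\sum_ja_je_j+pw'$ with $a_j\in L$ and $w'\in B$, because $p$ can be cancelled. Expanding $w'$ in the same way shows that $e_1,\dots,e_r,pe_1,\dots,pe_r$ represent a basis of $B/p^2B$. Hence, with $\ve=[e_1,\dots,e_r]^T$, there are unique $r\times r$ matrices $A(w)$ and $D(w)$ over $L$ such that
\begin{equation}\label{eq:AD}
w\ve\equiv\bigl(A(w)+pD(w)\bigr)\ve \pmod{p^2B}.
\end{equation}
They are linear in $w$, and $A(1)=D(p)=I$, $A(p)=D(1)=0$. Applying \eqref{eq:AD} twice gives
\begin{equation}\label{eq:leibniz}
A(vw)=A(v)A(w),\qquad D(vw)=D(v)A(w)+A(v)D(w).
\end{equation}

We claim that every real polynomial $g$ in $\vu$ satisfies the chain rule
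\begin{equation}\label{eq:chain}
\tr D(g)=\sum_{i=1}^s\tr\bigl(A(\partial_ig)\,D(u_i)\bigr).
\end{equation}
By linearity we may take $g=v_1\cdots v_l$, where each $v_j$ is one of the variables. Then \eqref{eq:leibniz} and $\tr(XY)=\tr(YX)$ give
\[
\tr D(g)=\sum_{j=1}^l\tr\bigl(A(v_1\cdots v_{j-1})\,D(v_j)\,A(v_{j+1}\cdots v_l)\bigr)
=\sum_{j=1}^l\tr\bigl(A(g/v_j)\,D(v_j)\bigr),
\]
which is \eqref{eq:chain} after collecting equal variables.

Now take $g=p$. The left side of \eqref{eq:chain} is $\tr I=r$. The right side is $0$, since $\partial_ip/p\in B$ and so $A(\partial_ip)=A(p)A(\partial_ip/p)=0$. As $L$ contains $\R$, this contradicts $r\ge1$.
\end{proof}

The finiteness assumption is removed by shrinking the field $L$ one generator at a time.

\begin{theo}\label{theo:identity}
There is a real polynomial $Q$ in $2s$ variables such that
\begin{equation}\label{eq:identity}
\frac1{p(\vu)}=Q\Bigl(\vu,\frac{\nabla p(\vu)}{p(\vu)}\Bigr)\qquad\text{whenever }p(\vu)\ne0 .
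\end{equation}
\end{theo}

\begin{proof}
For $V\subseteq W$, let $\R(V)$ be the field generated by $\R$ and $V$. We prove that $1/p\in\R(V)[W]$ by downward induction on the size of $V$. The case $V=\emptyset$ is the theorem. The case $V=W$ is clear, since $\R(W)=\R(\vu)$.

Let $V\ne W$, and put $L=\R(V)$ and $B=L[W]$. Take any $w\in W\setminus V$. By the induction hypothesis, $1/p$ is a polynomial expression in $W$ with coefficients in $L(w)$. These finitely many coefficients have a common denominator $q_w(w)$, where $q_w$ is a nonzero polynomial in one variable over $L$. Thus $q_w(w)/p\in B$, that is,
\[
q_w(w)\equiv0\pmod{pB}.
\]
By division with remainder, every power of $w$ is congruent modulo $pB$ to an $L$-linear combination of the powers $w^j$ with $0\le j<\deg q_w$. The monomials in the elements of $W\setminus V$ span $B$ over $L$, so finitely many of them span $B/pB$. Lemma~\ref{lem:trace} now gives $1/p\in B$.
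\end{proof}

For example, if $p=u_1^2+u_2^2$ then $1/p=\frac14\|\nabla p/p\|^2$. In general, \eqref{eq:identity} forces $\nabla p/p$ to be large where $p$ is small.

\begin{coro}\label{coro:grad}
Let $\cS\subset\R^s$ be bounded. There are an integer $m\ge1$ and a constant $c>0$ such that
\[
\|\nabla p(\vu)\|\ge c\,p(\vu)^{1-1/m}\qquad\text{for all }\vu\in\cS\text{ with }0<p(\vu)\le c^m .
\]
\end{coro}

\begin{proof}
Take $m\ge\max(1,\deg Q)$, and let $\vu\in\cS$ with $t=p(\vu)>0$. Since $\cS$ is bounded, \eqref{eq:identity} gives $1/t\le C^m(1+\|\nabla p(\vu)\|/t)^m$ with $C>0$ independent of $\vu$. Put $c=1/(2C)$. Taking $m$-th roots yields $\|\nabla p(\vu)\|\ge t^{1-1/m}(2c-t^{1/m})$, and the last factor is at least $c$ when $t\le c^m$.
\end{proof}

\section{Alternating Minimization}\label{sec:conv}

We return to the objective \eqref{eq:E}, with $\lambda>0$ and arbitrary real data $b_n$. Section~\ref{sec:algorithm} recalls the iteration of \cite{CLW}, and Section~\ref{sec:convergence} proves that it converges.

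\subsection{Alternating gradient descent}\label{sec:algorithm}

We regard $\vz=(\vx,\vy)$ as a point of $\R^s$, where $s=2d$ if $\HH=\R$ and $s=4d$ if $\HH=\C$. Then $E$ is a nonconstant real polynomial on $\R^s$. Its Euclidean gradient is $\nabla E=2(\nabla_\vx E,\nabla_\vy E)$, where $\nabla_\vx E,\nabla_\vy E\in\HH^d$ are the Wirtinger gradients used in \cite{CLW}. We keep this normalization in the real case. Starting from $\vz_0=(\vx_0,\vy_0)$, the algorithm computes $\vz_k=(\vx_k,\vy_k)$ by
\begin{equation}\label{eq:iter}
\begin{cases}
\vx_{k+1}=\vx_k-\alpha_k\nabla_\vx E(\vx_k,\vy_k),\\
\vy_{k+1}=\vy_k-\beta_k\nabla_\vy E(\vx_{k+1},\vy_k).
\end{cases}
\end{equation}
Expanding the squares in \eqref{eq:E} gives the exact formulas
\begin{equation}\label{eq:taylor}
\begin{aligned}
E(\vx+\vh,\vy)&=E(\vx,\vy)+2\re\bigl(\vh^*\nabla_\vx E(\vx,\vy)\bigr)+\vh^*H(\vy)\vh,\\
E(\vx,\vy+\vh)&=E(\vx,\vy)+2\re\bigl(\vh^*\nabla_\vy E(\vx,\vy)\bigr)+\vh^*H(\vx)\vh,
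\end{aligned}
\end{equation}
where $H(\vx)=\frac1N\sum_n|\vf_n^*\vx|^2\vf_n\vf_n^*+\lambda I$.

\subsection{Convergence}\label{sec:convergence}

The rank condition is used only in the following lemma.

\begin{lem}\label{lem:bounded}
If $\rank(F)=d$, then the set $\cS=\{\vz:E(\vz)\le E(\vz_0)\}$ is bounded.
\end{lem}

\begin{proof}
By \eqref{eq:E}, the vector $\vx-\vy$ and the numbers $\vx^*\vf_n\vf_n^*\vy$ are bounded on $\cS$. Hence so is
\[
\|F^*\vx\|^2+\|F^*\vy\|^2=\|F^*(\vx-\vy)\|^2+2\re\sum_{n=1}^N\vx^*\vf_n\vf_n^*\vy .
\]
Since $F^*$ is injective, $\vx$ and $\vy$ are bounded.
\end{proof}

We may therefore fix a finite $M$ with $\|H(\vx)\|\le M$ and $\|H(\vy)\|\le M$ for all $(\vx,\vy)\in\cS$. This is the constant $M$ of \cite{CLW}, whose proof treats $\alpha_k=\beta_k=\gamma\in(0,2/M)$. The next theorem covers all these constant steps, and variable steps as well.

\begin{theo}\label{theo:main}
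Let $\rank(F)=d$, let $\vz_0$ be arbitrary, and let all step sizes $\alpha_k,\beta_k$ lie in an interval $[\gamma_1,\gamma_2]\subset(0,2/M)$. Then the iterates \eqref{eq:iter} satisfy $\sum_k\|\vz_{k+1}-\vz_k\|<\infty$, and their limit is a critical point of $E$.
\end{theo}

\begin{proof}
Put $\delta_k=\|\vz_{k+1}-\vz_k\|$ and $\kappa=2/\gamma_2-M>0$. Suppose that $\vz_k\in\cS$. With $\vh=\vx_{k+1}-\vx_k$, the first line of \eqref{eq:taylor} gives
\[
E(\vx_k,\vy_k)-E(\vx_{k+1},\vy_k)=\frac2{\alpha_k}\|\vh\|^2-\vh^*H(\vy_k)\vh\ge\kappa\|\vh\|^2 .
\]
So $(\vx_{k+1},\vy_k)\in\cS$, and the second line of \eqref{eq:taylor} gives the same estimate for the step in $\vy$. By induction all the points $\vz_k$ and $(\vx_{k+1},\vy_k)$ lie in $\cS$, and
\begin{equation}\label{eq:descent}
\kappa\delta_k^2\le E(\vz_k)-E(\vz_{k+1}).
\end{equation}
Let $M'$ be a Lipschitz constant for the polynomial map $\nabla_\vy E$ on a ball containing $\cS$. By \eqref{eq:iter}, $\|\nabla_\vx E(\vz_k)\|\le\delta_k/\gamma_1$ and $\|\nabla_\vy E(\vz_k)\|\le\delta_k/\gamma_1+M'\delta_k$. Hence
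\begin{equation}\label{eq:gradstep}
\|\nabla E(\vz_k)\|\le K\delta_k,\qquad K=4/\gamma_1+2M'.
\end{equation}

The values $E(\vz_k)\ge0$ are nonincreasing. Let $E_\infty$ be their limit, and put $p=E-E_\infty$. If $p(\vz_k)=0$ for some $k$, then $\delta_j=0$ for all $j\ge k$ by \eqref{eq:descent}. Otherwise take $m$ and $c$ from Corollary~\ref{coro:grad} and put $\rho_k=p(\vz_k)^{1/m}$, so that $\rho_k\ge\rho_{k+1}>0$ and $\rho_k\to0$. For all large $k$, the corollary and \eqref{eq:gradstep} give $0<c\rho_k^{m-1}\le K\delta_k$. Then \eqref{eq:descent} yields
\[
\kappa\delta_k^2\le\rho_k^m-\rho_{k+1}^m\le m\rho_k^{m-1}(\rho_k-\rho_{k+1})\le\frac{mK}{c}\,\delta_k\,(\rho_k-\rho_{k+1}).
\]
After division by $\delta_k$, the right side telescopes when summed over $k$.

In both cases $\sum_k\delta_k<\infty$. So $\vz_k$ converges, and $\nabla E$ vanishes at the limit by \eqref{eq:gradstep}.
\end{proof}

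\end{document}
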